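# Limits and Rates of the Relaxation Network for Maximum Clique

Claude

*Autonomous unpublished manuscript*

Pelillo and Jagota showed that the Motzkin–Straus program can have continua of infeasible maxima. We determine which maxima the associated relaxation network reaches. On every graph without isolated vertices, almost every trajectory converges geometrically to a local maximum. A clique is returned with positive probability if and only if it is strictly maximal. The proof rests on a sharp rate for the discrete selection equation: for every symmetric nonnegative matrix without zero rows, every interior trajectory converges at rate $O(1/t)$. This improves the bound $O(t^{-1/2})$ of Lyubich, Maistrovskii and Ol'khovskii. The rate and the almost sure convergence to local maxima also hold for relaxation labeling with positive symmetric pairwise compatibilities.

## 1 INTRODUCTION

Let $V=\{1,\dots,n\}$ be partitioned into *blocks* $V_1,\dots,V_m$, and let $\mathcal K$ be the set of nonnegative vectors whose coordinates sum to one on each block. Let $A=(a_{ij})$ be a symmetric nonnegative matrix. We assume throughout that either

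- $m=1$ and $A$ has no zero row, or
- $m\ge2$ and $a_{ij}>0$ whenever $i$ and $j$ lie in different blocks.

Consider the program

$$\text{maximize } f(x)=\tfrac12x^TAx\quad\text{subject to } x\in\mathcal K. \tag{1}$$

Up to an additive constant, every quadratic function on $\mathcal K$ has this form. When $m=1$ and $A$ is the adjacency matrix of a graph, (1) is the Motzkin–Straus program [1].

For $i\in V_b$ put $\lambda_i(x)=\sum_{j\in V_b}x_j(Ax)_j$ and $g_i(x)=(Ax)_i/\lambda_i(x)-1$. The *relaxation network* is the iteration

$$x(t+1)=R(x(t)),\qquad R(x)_i=x_i\,(1+g_i(x)). \tag{2}$$

For $m=1$ this is the selection equation of population genetics, and the clique algorithm of [3]. For $m\ge2$ it is relaxation labeling [4]. It never decreases $f$ [5]. A *trajectory* will always start at an interior point, meaning one with all coordinates positive. "Almost every" and "positive probability" refer to Lebesgue measure on the starting point.

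A point $p\in\mathcal K$ with all $\lambda_i(p)>0$ is a *Kuhn–Tucker point* if $g_i(p)\le0$ for all $i$. It divides $V$ into

$$S=\{i:p_i>0\},\qquad T=\{i\notin S:g_i(p)=0\},\qquad W=\{i:g_i(p)<0\}.$$

The indices in $T$ are called *tight*, and $p$ is *degenerate* if $T\neq\emptyset$. Lyubich, Maistrovskii and Ol'khovskii [6] proved the following theorem (see also [7, 8]).

**Theorem 1** *Let $m=1$. Every trajectory converges to a Kuhn–Tucker point $p$, and $\|x(t)-p\|=O(t^{-1/2})$. The convergence is geometric if $p$ is nondegenerate.*

For adjacency matrices, degeneracy is common. Pelillo and Jagota [2] call a clique $C$ *strictly maximal* if each vertex outside $C$ has at most $|C|-2$ neighbors in $C$. The characteristic vector $x^C$, which is uniform on $C$, is degenerate for every maximal clique that is not strictly maximal. They also found continua of *infeasible* maxima, which are not characteristic vectors of maximal cliques, and they raised the possibility that the network retrieves them. Later work described the maxima and stationary points further [9, 11], or changed the program to remove the infeasible maxima [10].

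Multiplicative dynamics are known to avoid linearly unstable equilibria from almost every start [12, 13, 14]. This does not show that they reach local maxima. For example, in a triangle with a pendant edge, the characteristic vector of that edge has no unstable eigenvalue, and yet it is not a local maximum.

In Section 2 we replace the exponent $1/2$ in Theorem 1, to our knowledge the best previously known, by $1$. This is optimal on every trajectory with a degenerate limit. In Section 3 we use this rate to show that, apart from a null set, a degenerate limit requires a tight index of a special kind. Graphs have no such indices, and Section 4 describes their typical limits completely. The constants in our rates depend on the trajectory, so we make no claim about polynomial running time.

## 2 THE RATE OF CONVERGENCE

The letters $c$ and $C$ denote positive constants when they occur in estimates. Put $E(x)=\sum_i x_ig_i(x)^2$. The first two propositions follow known lines [5, 6, 8]. We prove them in the form that we need.

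**Proposition 2** *Fix $a>0$, and consider the points of $\mathcal K$ at which all $\lambda_i\ge a$.*

1. *At these points, $f(R(x))-f(x)\ge cE(x)$.*
2. *Near each such point $\bar x$, we have $|f(x)-f(\bar x)|\le CE(x)^{2/3}$. If $\bar x$ is a nondegenerate Kuhn–Tucker point, the exponent may be replaced by $1$.*

**Proof:** The ratio $f(R(x))/f(x)$ is the mean of $(1+g_i)(1+g_j)$ under the weights $a_{ij}x_ix_j/(2f(x))$. Moreover, $\sum x_ig_i=0$ on each block. Jensen's inequality therefore gives

$$f(R(x))-f(x)\ge f(x)\log\frac{f(R(x))}{f(x)}\ge\sum_i\lambda_ix_i\big[(1+g_i)\log(1+g_i)-g_i\big].$$

The $g_i$ are bounded, so the bracket is at least $cg_i^2$. This proves the first part.

The second part is trivial if $E(\bar x)>0$, so suppose $E(\bar x)=0$. Let $\epsilon=E(x)^{1/3}$ and $J=\{i:x_i>\epsilon\}$. Then $|g_i(x)|\le\epsilon$ for $i\in J$. Consider the following linear system for a vector $q$: it vanishes outside $J$, its block sums are one, and $Aq$ is constant on each $J\cap V_b$.

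If $x$ is close to $\bar x$, then $J$ contains the support of $\bar x$ and $g_i(\bar x)=0$ on $J$. Hence $\bar x$ solves the system. Since $x$ solves it up to an error $O(\epsilon)$, there is a solution $q$ with $\|q-x\|=O(\epsilon)$. We have $(q-\bar x)^TA(q+\bar x)=0$, so $f(q)=f(\bar x)$. Finally,

$$f(q)-f(x)=\sum_i\lambda_i(x)g_i(x)(q_i-x_i)+O(\epsilon^2)=O(\epsilon^2),$$

because $x_i|g_i|\le\sqrt{x_iE}\le\epsilon^2$ for $i\notin J$.

At a nondegenerate Kuhn–Tucker point, repeat the argument with $J=S$ and $\epsilon=\sqrt E$. In that case $g_i=O(\epsilon)$ on $S$, and $x_i=O(\epsilon^2)$ outside $S$. ∎

**Proposition 3** *Every trajectory converges to a Kuhn–Tucker point $p$. With $E_t=E(x(t))$,*

$$\sum_{s\ge t}E_s=O(t^{-2}),\qquad \big|\sqrt{x_i(t)}-\sqrt{p_i}\big|=O(t^{-1/2}). \tag{3}$$

*The convergence is geometric if $p$ is nondegenerate.*

**Proof:** The $\lambda_i$ stay bounded away from zero. For $m=1$ this holds because $\lambda_i=2f$, and for $m\ge2$ it follows from our assumption on $A$.

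Let $\gamma_t=\lim_s f(x(s))-f(x(t))$. Cover the compact set of accumulation points by finitely many neighborhoods from Proposition 2. For large $t$ we obtain

$$\gamma_t-\gamma_{t+1}\ge cE_t\ge c'\gamma_t^{3/2}.$$

Hence $\gamma_t=O(t^{-2})$, which gives the first estimate. Applying Cauchy–Schwarz on dyadic intervals yields $\sum_{s\ge t}\sqrt{E_s}=O(t^{-1/2})$. Step $s$ changes $\sqrt{x_i}$ by at most $\sqrt{E_s}$. This proves convergence and the second estimate.

A positive coordinate $x_i(t)$ could not converge if $g_i(p)>0$, so $p$ is a Kuhn–Tucker point. If it is nondegenerate, then $\gamma_t-\gamma_{t+1}\ge c\gamma_t$ for large $t$, and all these tails decay geometrically. ∎

Thus the coordinates outside $S$ are already $O(1/t)$. The difficulty is the drift along continua of equilibria, such as the segments of infeasible maxima in [2]. We measure this drift in a specially chosen norm. Convex bodies with a similar property were used by Dupuis and Ishii [15] for the Skorokhod problem.

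**Proposition 4** *Let $c_1,\dots,c_r$ be vectors in a Euclidean space $K$. There are a norm $\Psi$ on $K$ and a number $\delta>0$ with the following property. At every $z\ne0$, the norm has a subgradient $w$ such that*

$$\langle w,c_j\rangle\langle z,c_j\rangle\ge\delta\,\Psi(z)\,|\langle w,c_j\rangle|\qquad\text{for all } j. \tag{4}$$

**Proof:** We may assume $|c_j|\le1$. Let $L$ range over all intersections of the subspaces $c_j^\perp$, including $K$ itself, and let $P_L$ denote orthogonal projection. Choose $\kappa\in(0,1]$ below every nonzero $|P_Lc_j|$. Put $\eta_k=(\kappa^2/16)^k$ and

$$\Psi(z)=\max_L\sqrt{1+\eta_{\dim L}}\;|P_Lz|.$$

Let $L$ attain the maximum at $z$, and write $y=P_Lz$ and $\eta=\eta_{\dim L}$. Then $w=\sqrt{1+\eta}\,y/|y|$ is a subgradient. Comparing $L$ with $K$ gives $|z|^2\le(1+\eta)|y|^2$, that is, $|z-y|\le\sqrt\eta\,|y|$.

If $P_Lc_j=0$, both sides of (4) vanish. Otherwise compare $L$ with $L\cap c_j^\perp$, whose parameter is $\eta'=16\eta/\kappa^2\le1$. With $s=|\langle y,c_j\rangle|/|P_Lc_j|$ we get

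$$(1+\eta')(|y|^2-s^2)\le(1+\eta)|y|^2.$$

Hence $s^2\ge\eta'|y|^2/4$, and so $|\langle y,c_j\rangle|\ge2\sqrt\eta\,|y|$. Thus $\langle z,c_j\rangle$ has the sign of $\langle y,c_j\rangle$ and has modulus at least $\sqrt\eta\,|y|$. We may take $\delta=\sqrt{\eta_{\dim K}/2}$. ∎

**Proposition 5** *Suppose that $z(t)\to0$ in $K$, that $0\le x_j(t)=O(1/t)$, and that*

$$z(t+1)=z(t)+\sum_jx_j(t)c_j,$$

$$x_j(t+1)=x_j(t)\Big[1+\rho_j(t)\big(\langle z(t),c_j\rangle+O(1/t)\big)\Big],$$

*where $\rho_j(t)\ge\rho>0$. Then $z(t)=O(1/t)$.*

**Proof:** Put $\psi_t=\Psi(z(t))$, $D_t=\psi_t-\psi_{t+1}$ and $\theta=\rho\delta/2$. We consider only times $t\ge t_0$, with $t_0$ so large that $\theta\psi_t<1$.

Suppose $\psi_t\ge C_1/t$, and take the subgradient $w$ of Proposition 4 at $z(t)$. Note that $z(t)-z(t-1)=O(1/t)$. If $C_1$ is large enough, (4) therefore gives

$$\big(x_j(t)-x_j(t-1)\big)\langle w,c_j\rangle\ge\theta\psi_t\,x_j(t-1)\,|\langle w,c_j\rangle|.$$

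Let $\sigma=\langle w,z(t)-z(t-1)\rangle$, so that $\sigma\ge-D_{t-1}$. Summing over $j$, we obtain

$$-D_t\ge\langle w,z(t+1)-z(t)\rangle\ge\sigma+\theta\psi_t|\sigma|\ge(1-\theta\psi_t)\sigma.$$

Consequently

$$D_t\le(1-\theta\psi_t)D_{t-1}\qquad\text{whenever }\psi_t\ge C_1/t. \tag{5}$$

We claim that $\psi_t\ge2C_1/t$ implies $D_{t-1}>\theta\psi_t^2/4$. Suppose not. Then (5) gives, by induction on $s\ge t$,

$$\psi_s\ge\psi_t/2,\qquad D_s\le(1-\theta\psi_t/2)^{s-t+1}\,\theta\psi_t^2/4.$$

The induction closes because these bounds on $D_s$ sum to at most $\psi_t/2$. This contradicts $\psi_s\to0$, and proves the claim.

Choose $M>\max\{2C_1,\,8/\theta,\,t_0\psi_{t_0}\}$. If $\psi_t>M/t$ for some $t>t_0$, the claim gives

$$\psi_{t-1}>\frac Mt+\frac{\theta M^2}{4t^2}\ge\frac M{t-1}.$$

Descending to $t_0$ contradicts the choice of $M$. ∎

We need some notation at a Kuhn–Tucker point $p$. A *direction* is a vector whose block sums are zero. Let $U$ be the space of directions supported on $S$, and let

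$$K=\{d\in U:\ Ad\text{ is constant on each }S\cap V_b\}.$$

This is the kernel of the form $A$ on $U$. Near $p$, the flat $p+K$ consists of fixed points of $R$. For $j\notin S$ and $d\in K$, put $\ell_j(d)=(Ad)_j-(Ad)_i$, where $i\in S$ lies in the block of $j$. Then

$$d^TAe=\sum_{j\notin S}\ell_j(d)\,e_j\qquad\text{for } d\in K\text{ and every direction } e. \tag{6}$$

The objects $U$, $K$ and $\ell_j$ depend only on $S$. Finally, put

$$\langle d,e\rangle_p=\sum_{i\in S}\lambda_i(p)\,d_ie_i/p_i,$$

and let $c_j(p)\in K$ be the vector that represents $\ell_j$ in this inner product. We can now prove the main result of this section.

**Theorem 6** *Let $p$ be the limit of a trajectory. If $p$ is nondegenerate, the convergence is geometric. Otherwise*

$$0<\limsup_{t\to\infty}\ t\,\|x(t)-p\|<\infty.$$

**Proof:** The first statement is part of Proposition 3. For the second, write $v=x(t)-p$. By (3), we have $\|v\|^2=O(1/t)$, $v_j=O(1/t)$ outside $S$, and $g_i(x(t))=O(1/t)$ on $S$. So $v$ satisfies the equations defining $K$ up to $O(1/t)$, and it lies within $O(1/t)$ of $K$. Define $y(t)\in K$ by

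$$\langle y(t),d\rangle_p=\sum_{i\in S}\lambda_i(p)\,d_i\log\frac{x_i(t)}{p_i}\qquad(d\in K).$$

Expanding the logarithm shows that $v=y(t)+O(1/t)$.

For a unit vector $d\in K$, one step changes $\langle y,d\rangle_p$ by

$$\sum_{i\in S}\lambda_i(p)d_i\log(1+g_i)=\sum_{i\in S}\lambda_i(x)d_ig_i+O\big(t^{-1/2}\sqrt{E_t}+E_t\big).$$

The sum on the right equals $d^TAx=d^TAv$, which by (6) is $\sum_{j\notin S}\ell_j(d)x_j$. The coordinates in $W$ decay geometrically. Using (3) and Cauchy–Schwarz on dyadic intervals, we conclude that

$$y(t+1)=y(t)+\sum_{j\in T}x_j(t)c_j(p)+r(t),\qquad\sum_{s\ge t}\|r(s)\|=O(1/t).$$

Put $z(t)=y(t)+\sum_{s\ge t}r(s)$. Then $z(t)\to0$, $v=z(t)+O(1/t)$, and $z$ obeys the first recursion of Proposition 5. For $j\in T$, and $i\in S$ in the same block,

$$\lambda_j(x)g_j(x)=(Av)_j-(Av)_i+\lambda_i(x)g_i(x)=\langle z(t),c_j(p)\rangle_p+O(1/t).$$

This is the second recursion, with $\rho_j=1/\lambda_j(x)$. Hence $v=O(1/t)$.

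For the lower bound, take $j\in T$. If $v=o(1/t)$, then $g_j(x(t))=o(1/t)$, and so $\log x_j(t)=o(\log t)$. This contradicts $x_j(t)=O(1/t)$. ∎

The slow case occurs for graphs. On the path with four vertices, start at the barycenter. Each end vertex then has weight exactly $1/(2t+4)$ at time $t$, and the limit is the characteristic vector of the middle edge.

## 3 TYPICAL LIMITS

**Definition 1** *A tight index $j$ of a Kuhn–Tucker point is* self-limiting *if $d^TAd<0$ for every direction $d$ supported on $S\cup\{j\}$ with $d_j=1$.*

Self-limiting indices can make a saddle point attract an open set. Take $m=1$ and

$$A=\begin{pmatrix}1&1&1\\1&1/2&0\\1&0&2\end{pmatrix}.$$

A step multiplies $x_2/x_1$ by $1-x_2/2-x_3$, and it multiplies $x_3/x_1$ by $1-x_2+x_3$. The region $x_3<x_2/4$ is therefore invariant, and its trajectories converge to $(1,0,0)$. This point is not a local maximum, since $2f=1+x_3^2$ when $x_2=0$. Here the index $2$ is self-limiting.

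We shall show that such behavior is impossible without a self-limiting index. We first reduce the question to a local one, taking care that $R$ need not be invertible.

**Proposition 7** *Let $Z$ be a set of Kuhn–Tucker points. Suppose each point of $Z$ has an open neighborhood $O$ for which the following set $Y$ is null: the interior points whose trajectories stay in $O$ and have their limits in $Z$. Then almost no trajectory has its limit in $Z$.*

**Proof:** Countably many such neighborhoods cover $Z$. So it suffices to treat limits in $O\cap Z$ for one of them. A trajectory with such a limit eventually enters $Y$.

Let $m\ge2$. At a vertex of $\mathcal K$, the eigenvalues of $DR$ are among the positive numbers $1+g_j$. The Jacobian is analytic, so it is nonzero almost everywhere. Thus preimages of null sets are null.

Let $m=1$. In logarithmic coordinates modulo the all-ones vector $\mathbf 1$, the map is $u\mapsto u+\log(Ae^u)$. Its derivative is $I+P$, where $P_{ij}=a_{ij}x_j/(Ax)_i$. The stochastic matrix $P$ is reversible, hence diagonalizable. Its eigenspace for $-1$ is

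$$N=\{w:\ w_i=-w_j\text{ whenever }a_{ij}>0\}.$$

Translating $u$ by an element of $N$ leaves its image unchanged. So the map induces a local diffeomorphism of $\mathbb R^n/(N+\mathbb R\mathbf 1)$.

If the limit lies in $O\cap Z$, then for large $t$ the set $Y$ contains all sufficiently small $N$-translates of $x(t)$. By Fubini's theorem, the points with this property have a null image in the quotient. The preimages of that image under the iterates are null too. ∎

The next proposition is a standard reduction.

**Proposition 8** *Let $p$ be a fixed point of a smooth map $R$.*

1. *If $DR(p)$ has an eigenvalue of modulus greater than $1$, the points whose orbits stay sufficiently close to $p$ form a null set.*
2. *Suppose every eigenvalue equals $1$ or has modulus less than $1$. Then near $p$ there is a locally invariant $C^4$ manifold $\mathcal M$ which is tangent to the generalized eigenspace of $1$ and contains all nearby fixed points. There is also a $C^1$ submersion $\pi$ onto $\mathcal M$ which fixes $\mathcal M$ and commutes with $R$. For some $\theta<1$, as long as the orbit stays near $p$,*
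$$\|R^t(x)-R^t(\pi x)\|\le C\theta^t\|x-p\|.$$

**Proof:** In the first case, differences of orbits that lie in the unstable cone stay in it and grow geometrically. The set in question therefore lies in a Lipschitz graph of positive codimension.

In the second case, cut off the nonlinear part of $R$ near $p$ and apply the center manifold theorem for maps [17, Section 2]. It gives an invariant $C^4$ graph over the generalized eigenspace of $1$. In coordinates $(y,w)$ that flatten this graph to $w=0$,

$$R(y,w)=\big(F(y)+P(y,w),\ Q(y,w)\big).$$

Here $P$ and $Q$ vanish at $w=0$, the map $F$ is a diffeomorphism, and all second derivatives are bounded. With suitable norms and a suitable cutoff, $\|\partial_wQ\|\le\theta<1$ and $\|DR\|,\|DF^{-1}\|\le1+\epsilon$, where $\epsilon$ is as small as we wish.

Along an orbit, $|w_t|\le\theta^t|w_0|$. Derivatives with respect to the initial point satisfy

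$$\|Dw_{t+1}\|\le\theta\|Dw_t\|+C|w_t|(1+\epsilon)^t.$$

Fix $\theta'\in(\theta,1)$. For small $\epsilon$, both $P(y_t,w_t)$ and its derivative are then $O(\theta'^t)$. The first two derivatives of $F^{-t}$ are $O((1+\epsilon)^{3t})$. Hence the maps $F^{-t}(y_t)$ have successive differences that are locally summable in $C^1$. Their limit $\pi$ has the stated properties. ∎

We now compute the spectrum at a Kuhn–Tucker point $p$. For a direction $e$ and $j\notin S$, we have $(DR(p)e)_j=(1+g_j(p))e_j$. For $d\in U$, we have

$$\langle d,\ DR(p)e-e\rangle_p=d^TAe. \tag{7}$$

Thus $DR(p)-I$ is self-adjoint on $U$, with kernel $K$. If $A$ has a positive direction in $U$, then $DR(p)$ has an eigenvalue greater than $1$.

Let $d\in U$ be a unit eigenvector of $DR(p)-I$ with eigenvalue $\mu<0$. The first part of Proposition 2, applied at $p+\epsilon d$ with $\epsilon\to0$, gives $\mu((1+\mu)^2-1)>0$. Hence $|1+\mu|<1$.

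Suppose now that $A$ is negative semidefinite on $U$. Then the second part of Proposition 8 applies, and $\dim\mathcal M=\dim K+|T|$. As coordinates on $\mathcal M$ we use $\xi=(x_j)_{j\in T}$ and an affine function $\zeta$ with values in $K$, chosen so that $\zeta(p+d)=d$ for $d\in K$. The slice $\xi=0$ is the flat $p+K$ of fixed points. The restriction $F$ of $R$ to $\mathcal M$ therefore has the form

$$\zeta\mapsto\zeta+a(\zeta,\xi),\qquad\xi_j\mapsto\xi_j\,e^{h_j(\zeta,\xi)},\qquad a(\zeta,0)=0.$$

Write $T_1=\{j\in T:\ell_j\ne0\}$.

**Proposition 9** *At a point $q\in p+K$ near $p$, and for $j\in T$ with $g_j(q)=0$,*

$$\partial a/\partial\xi_j=c_j(q),\qquad\partial h_j/\partial\zeta=\ell_j/\lambda_j(q). \tag{8}$$

*Suppose no tight index is self-limiting. Then, for $\xi>0$, the Jacobian determinant $\Delta$ of $F$ in the coordinates $\zeta$ and $u=\log\xi$ satisfies*

$$\Delta\ge1-C\sum_{j\in T_1}\xi_j-C\|\xi\|^2. \tag{9}$$

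**Proof:** For $d\in K$ we have $g_j(p+d)=\ell_j(d)/\lambda_j(p+d)$. This gives the second identity in (8).

Let $e$ be the tangent vector $\partial/\partial\xi_j$ of $\mathcal M$ at $q$. Its coordinates in $W$ vanish. Indeed, these coordinates are left eigenvectors of $DR(q)$ with eigenvalues bounded away from $1$, whereas the eigenvalues on the tangent space are close to $1$. Now $DR(q)e-e=\partial a/\partial\xi_j\in K$. Equation (7) also holds at $q$, and together with (6) it gives the first identity.

In the coordinates $(\zeta,u)$, the derivative of $F$ is

$$\begin{pmatrix}I+\partial_\zeta a&(\partial_\xi a)\operatorname{diag}\xi\\ \partial_\zeta h&I+(\partial_\xi h)\operatorname{diag}\xi\end{pmatrix}.$$

Its determinant is a $C^2$ function of $(\zeta,\xi)$, equal to $1$ at $\xi=0$. It therefore suffices to prove that $\partial\Delta/\partial\xi_j\ge0$ at $\xi=0$ for $j\in T\setminus T_1$.

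For such $j$, the function $g_j$ vanishes on $p+K$. By (8), so does $\partial a/\partial\xi_j$. Hence at $\xi=0$ the two upper blocks have zero derivative in $\xi_j$, and $\partial\Delta/\partial\xi_j=\partial h_j/\partial\xi_j$.

We also have $DR(q)e=e$. By (7), $Ae$ is constant on each $S\cap V_b$. Differentiating $g_j$ along $e$ now gives

$$\partial h_j/\partial\xi_j=e^TAe/\lambda_j(q).$$

The vector $e$ is a stationary point of the concave function $d\mapsto d^TAd$ on $e+U$, so it is a maximizer. The maximum is nonnegative because $j$ is not self-limiting. ∎

We come to the main result of this section. Its last step uses volume in logarithmic coordinates, an idea that goes back to work of Eshel and Akin on interior equilibria [16].

**Theorem 10** *For almost every trajectory, the limit $p$ has the following properties.*

1. *The matrix $A$ is negative semidefinite on $U$.*
2. *Either $p$ is nondegenerate, or one of its tight indices is self-limiting.*

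*If the first property holds and $p$ is nondegenerate, then $p$ is a local maximum of (1) and the convergence is geometric.*

**Proof:** The first property follows from Propositions 7 and 8 and the computation of the spectrum.

For the last statement, let $x\in\mathcal K$ and $s=\sum_{j\in W}x_j$. The vector $x-p$ lies within $O(s)$ of $U$. Hence

$$f(x)-f(p)\le-cs+Cs\|x-p\|,$$

which is nonpositive near $p$. The rate is given by Theorem 6.

It remains to prove the second property. There are finitely many pairs $(S,T)$. Fix one for which $T\neq\emptyset$, $A$ is negative semidefinite on $U$, and no index of $T$ is self-limiting. Let $Z$ be the set of Kuhn–Tucker points with these $S$ and $T$. We verify the hypothesis of Proposition 7 at a point $p\in Z$.

*Reduction to $\mathcal M$.* Suppose a trajectory stays near $p$ and converges to a point of $Z$. By Theorem 6, $g_j(x(t))=O(1/t)$ for $j\in T$, so $x_j(t)\ge t^{-C}$ for large $t$. Its image under $\pi$ is geometrically close to it. The image therefore has $\xi>0$ for large $t$, and hence for all $t$, since $F$ preserves the signs of $\xi$. It also converges at rate $O(1/t)$.

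Fix a small neighborhood of $p$ in $\mathcal M$ on which $F$ is injective. For an integer $M$, let $Y$ be the set of its points with all $\xi_j\ge1/M$ whose orbits stay in it and satisfy

$$\|F^t(y)-q\|\le M/(t+1)\qquad(t\ge0)$$

for some $q\in Z$. As $\pi$ is a submersion, it suffices to show that each such $Y$ is null.

We measure volume in the coordinates $(\zeta,u)$. Uniformly on $Y$, for $t\ge2$,

$$|u_j(t+1)-u_j(t)|\le C/t,\qquad-C\log t\le u_j(t)\le0,\qquad\det DF^t\ge t^{-C}. \tag{10}$$

The last bound follows from (9).

*The coordinates in $T_1$ are almost surely summable.* For large $N$, let $B_N$ be the set of points of $F^N(Y)$ at which $\xi_j\ge N^{-3/2}$ for some $j\in T_1$. We claim that

$$\operatorname{vol}B_N\le N^C\exp(-cN^{1/8}). \tag{11}$$

By (10), polynomially many cubes of side $1/N$ cover $B_N$. In one such cube, fix a point of $B_N$, with coordinates $\bar\xi$ and limit $q$. Follow any two points of $B_N$ in this cube for $L=\lfloor N^{7/8}\rfloor$ further steps. Throughout this time, both orbits satisfy

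$$\zeta=\zeta(q)+O(1/N),\qquad\xi_j=\bar\xi_j\big(1+O(N^{-1/8})\big)=O(1/N).$$

Denote their differences by $\delta\zeta$, $\delta u$ and $\delta\xi$. Then $\delta\xi_j=(1+o(1))\bar\xi_j\,\delta u_j$. By (8) and the mean value theorem, one step gives

$$\delta\zeta^+=\delta\zeta+\sum_jc_j(q)\,\delta\xi_j+O\big((\|\delta\zeta\|+\|\delta\xi\|)/N\big),$$

$$\delta u_j^+=\delta u_j+\langle c_j(q),\delta\zeta\rangle_q/\lambda_j(q)+O\big(\|\delta\zeta\|/N+\|\delta\xi\|\big).$$

Put $\eta_j=\sqrt{\lambda_j(q)\bar\xi_j}\;\delta u_j$ and $w=(\delta\zeta,\eta)$, using the inner product $\langle\cdot,\cdot\rangle_q$ on $K$. The equations become

$$w^+=(I+J+H_t)\,w,\qquad J=\begin{pmatrix}0&B\\B^*&0\end{pmatrix},$$

where the $j$-th column of $B$ is $\sqrt{\bar\xi_j/\lambda_j(q)}\;c_j(q)$.

The operator $J$ is self-adjoint. Its spectrum is symmetric about zero, and its largest eigenvalue is $\mu=\|B\|$. By the definition of $B_N$,

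$$cN^{-3/4}\le\mu\le CN^{-1/2},\qquad\|H_t\|=O(\mu N^{-1/8}+1/N)=o(\mu).$$

The interval $[\mu/2,\mu]$ contains an open subinterval $(\alpha,\beta)$ of length $\mu/(2\dim\mathcal M)$ that is free of eigenvalues. Split $w=w_>+w_<$ according to the eigenvalues above and below this gap. If $|w_>|\ge|w_<|$, then

$$|w_>^+|\ge(1+\beta-o(\mu))|w_>|,\qquad|w_<^+|\le(1+\alpha+o(\mu))|w_>|.$$

So the inequality $|w_>|\ge|w_<|$ persists, and $|w_>|$ grows by a factor of at least $1+\mu/4$ at each step. On the other hand, $|w|\le1$ throughout.

If the initial $w$ is parallel to a fixed eigenvector for $\mu$, its length is therefore at most $\exp(-cN^{1/8})$. Returning to the coordinates $(\zeta,u)$ costs a factor $N^C$, by (10). Thus every line in one fixed direction meets $B_N$, within the cube, in a set of diameter at most $N^C\exp(-cN^{1/8})$. Fubini's theorem gives (11).

By (10) and (11), the volumes of the sets $\{y\in Y:F^N(y)\in B_N\}$ have a finite sum. The Borel–Cantelli lemma shows that, for almost every $y\in Y$, we have $\xi_j(t)<t^{-3/2}$ for all $j\in T_1$ and all large $t$.

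*Counting volume.* By (9), it follows that $\inf_t\det DF^t(y)>0$ for almost every $y\in Y$. Suppose $Y$ has positive volume. Then it has a subset $Y'$ of positive volume on which this infimum is at least some $c>0$.

On $Y'$ all $\xi_j$ are at least $1/M$, while on $F^t(Y')$ they are at most $M/(t+1)$. Since $T\ne\emptyset$, these two sets are disjoint for $t\ge M^2$. By injectivity, the sets $F^{kM^2}(Y')$, for $k=1,\dots,N$, are pairwise disjoint. Their total volume is at least $cN\operatorname{vol}Y'$. But by (10) they all lie in a region of volume $O((\log N)^{|T|})$. This is impossible for large $N$, so $Y$ is null. ∎

The nondegenerate limits that remain do occur.

**Proposition 11** *Let $Z$ be the set of nondegenerate Kuhn–Tucker points with a given support $S$, and suppose $A$ is negative semidefinite on $U$. Then $Z$ is open in a translate of $K$. A Borel subset of $Z$ contains the limit with positive probability if and only if it has positive Lebesgue measure in that translate. When $K=0$, the measure is counting measure.*

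**Proof:** Any two points of $Z$ differ by an element of $K$, and the remaining conditions defining $Z$ are strict inequalities. This proves the first statement.

Near $p\in Z$, the manifold $\mathcal M$ is the flat $p+K$ of fixed points. By Proposition 8, each nearby point $x$ has limit $\pi(x)$. Since the coordinates in $W$ vanish on $K$, the map $x\mapsto(\pi(x),(x_j)_{j\in W})$ is a submersion. Locally, therefore, a subset of $Z$ has a null preimage among interior points exactly when it is null. Proposition 7 completes the proof. ∎

## 4 FEASIBLE AND INFEASIBLE LIMITS

We return to the program studied in [2].

**Theorem 12** *Let $m=1$, and let $A$ be the adjacency matrix of a graph without isolated vertices. Almost every trajectory converges geometrically to a local maximum $p$ of the following form, for some $k\ge2$.*

1. *The support of $p$ induces a complete $k$-partite graph, and each part has weight $1/k$.*
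2. *Every vertex $j$ outside the support satisfies $(Ap)_j<1-1/k$.*

*Conversely, the support of every such point is the support of the limit with positive probability.*

**Proof:** A tight vertex $j$ satisfies $(Ap)_j=2f(p)<1$, so it has a non-neighbor $i\in S$. The direction $d=e_j-e_i$ has $d^TAd=0$. Hence no tight vertex is self-limiting. By Theorem 10, almost every limit is a nondegenerate local maximum, reached geometrically, with $A$ negative semidefinite on $U$.

Let $i,i'\in S$ be nonadjacent. Then $d=e_i-e_{i'}$ is a null vector of this semidefinite form, so $d\in K$. Thus $Ad$ is constant on $S$, with value $(Ad)_i=0$. This says that $i$ and $i'$ have the same neighbors in $S$. So $S$ induces a complete multipartite graph. The Kuhn–Tucker equalities make the weights of its parts equal, and $k\ge2$ because $f(p)>0$. The second condition is nondegeneracy.

Conversely, at a point of the stated form, $d^TAd$ for $d\in U$ equals minus the sum of the squares of the part sums of $d$. Proposition 11 therefore applies. ∎

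**Corollary 13** *In a graph without isolated vertices, the network converges to the characteristic vector of a clique $C$ with positive probability if and only if $C$ is strictly maximal. If there is no strictly maximal clique, almost every trajectory converges to an infeasible local maximum.*

**Proof:** For $p=x^C$, the second condition of Theorem 12 says exactly that $C$ is strictly maximal. A point of the stated form whose support is a clique is the characteristic vector of that clique. ∎

Thus even a maximum clique is almost never returned unless it is strictly maximal. However, a clique can always be read off a typical limit. Any choice of one vertex from each part gives a clique $C$ with $f(x^C)=f(p)$.

It can happen with positive probability that none of these cliques is maximal. Take $K_{2,2,2}$, and for each of its eight triangles add a vertex adjacent to just that triangle. The uniform vector on $K_{2,2,2}$ satisfies both conditions of Theorem 12, since $1/2<2/3$. Yet each of the eight triangles extends to a clique of size four.

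Theorem 10 also applies to labeling problems, with no assumption that the compatibilities are generic.

**Corollary 14** *Let $m\ge2$, and let $A$ be symmetric, zero within blocks and positive between blocks. Almost every trajectory converges geometrically to a nondegenerate local maximum $p$. Every choice of one index from each block within the support of $p$ has objective value $f(p)$.*

**Proof:** Every direction $d$ supported in one block satisfies $d^TAd=0$. So no index is self-limiting, and Theorem 10 applies. Such directions also span $U$. A semidefinite form that vanishes on a spanning set is zero, so $f$ is constant on the face of $p$. ∎

## 5 OPEN QUESTIONS

Does Corollary 14 hold when the compatibilities involve three or more blocks at a time, and hence for all finite potential games? Our proof needs a polynomial lower bound on the tight coordinates, which we have only for quadratic objectives. The usual starting point, the barycenter, can belong to the exceptional set of Theorem 12, as the path with four vertices shows. Does this happen for only a vanishing proportion of graphs?
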